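# Tuning Hamiltonian Monte Carlo Can Take Exponentially Many Queries on Nearly Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well any algorithm can tune the step size and the number of leapfrog steps of Hamiltonian Monte Carlo with identity mass matrix. For even $L$ between $C\log d$ and $cd$, we construct a family of smooth targets on $\mathbb R^d$ whose potentials have Hessian within any prescribed distance of the identity. On each target, some setting with at most $L$ steps per iteration mixes from a warm start in $O(L^2)$ gradient evaluations. Yet on a random member of the family, a tuner given $e^{cL}$ derivative evaluations and exact samples finds, with high probability, only settings that need $\Omega(d^{1/4})$. This is the cost of not tuning at all. In the same range of $L$, maximizing the normalized jumping distance of Wang, Mohamed and de Freitas to accuracy $1/d$, over a fixed interval of step sizes in $(0,2]$ and up to $L$ steps, has query complexity $e^{\Theta(L)}$.

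## 1. Introduction

The efficiency of Hamiltonian Monte Carlo (HMC) (Duane et al., 1987; Neal, 2011) depends on a step size $\epsilon$ and a number of leapfrog steps $L$. Wang, Mohamed and de Freitas (2013) choose both by Bayesian optimization. They place a fine grid on a box of parameters, model a normalized jumping distance by a Gaussian process, and keep adapting indefinitely so as to escape poor settings. They prove ergodicity on compact state spaces and report good empirical efficiency.

It is natural to want a guarantee that this method, or a better one, finds a nearly optimal setting in reasonable time. There is only one continuous parameter, so such a guarantee looks plausible, at least for well-conditioned log-concave targets.

In this paper we show that it fails even for targets that are exponentially close to a known Gaussian. We review HMC and earlier work in section 2. Our contributions are these:

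- We construct such targets with an efficient setting $(\epsilon,L)$ hidden among exponentially many, for even $L$ with $C\log d\le L\le cd$. The condition number can be arbitrarily close to one, and the step size can lie in any fixed interval in $(0,2)$ (section 3).
- We prove that improving on the usual $d^{1/4}$ cost by more than a constant factor takes $e^{\Omega(L)}$ queries on these targets, whatever objective the tuner uses. With a polynomial budget, a tuner can miss the optimal cost by a factor of order $d^{1/4}/\log^2d$ (section 4).
- We show that both bounds have the right order. An untuned sampler attains $d^{1/4}$ on our targets, and grid search maximizes the objective of Wang et al. with $e^{O(L)}$ queries when $L\ge\log d$ (section 5).

## 2. Hamiltonian Monte Carlo Sampling

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ and let $H(q,p)=U(q)+|p|^2/2$. A leapfrog step consists of the three updates
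$$p\leftarrow p-\tfrac\epsilon2\nabla U(q),\qquad q\leftarrow q+\epsilon p,\qquad p\leftarrow p-\tfrac\epsilon2\nabla U(q).$$
Successive positions satisfy
$$q_{t+1}-2q_t+q_{t-1}=-\epsilon^2\nabla U(q_t).\tag{1}$$
The kernel $Q_{\epsilon,l}$ draws $p\sim\mathcal N(0,\mathrm{Id})$, takes $l$ steps, and accepts the endpoint with probability $\min(1,e^{-\Delta H})$. It is $\pi$-reversible.

Following Wang et al., we associate with a setting $\gamma=(\epsilon,L)$ the kernel and objective
$$P_\gamma=\frac1L\sum_{l=1}^LQ_{\epsilon,l},\qquad f(\gamma)=\frac{\mathrm{ESJD}(\gamma)}{\sqrt L}.$$
Here $\mathrm{ESJD}(\gamma)=\mathbb E|q^+-q|^2$ for a stationary transition $q\to q^+$ of $P_\gamma$ (Pasarica and Gelman, 2010). We write $\mathrm{ESJD}_l(\epsilon)$ for the same quantity under $Q_{\epsilon,l}$.

**Definition 1 (Cost).** The mixing time $t_{\rm mix}(P)$ is the least $t$ such that $\|\mu P^t-\pi\|_{\rm TV}\le1/10$ for every probability measure $\mu\le2\pi$. We set $\mathrm{cost}(\gamma)=L\,t_{\rm mix}(P_\gamma)$.

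Up to a factor of two, the cost is the expected number of leapfrog steps needed to mix.

All our potentials satisfy $\frac12\mathrm{Id}\preceq\nabla^2U\preceq2\,\mathrm{Id}$, and we place the minimum at the origin. Each leapfrog update is then $(1+\epsilon)$-Lipschitz and fixes the origin. Integration by parts gives $\mathbb E_\pi|q|^2\le2d$ and $\mathbb E_\pi|q|^4\le4d(d+2)$. Hence every stationary transition satisfies
$$\mathbb E|q^+-q|^4\le Cd^2.\tag{2}$$

We also need the standard analysis of a Gaussian coordinate (see Blanes et al., 2014). For the potential $\lambda q^2/2$, put $h=\epsilon\sqrt\lambda$. One step acts on $(\sqrt\lambda q,p)$ by the matrix $A$ below, and for $h<2$ its powers are as shown:
$$A=\begin{pmatrix}1-h^2/2&h\\-h+h^3/4&1-h^2/2\end{pmatrix},\qquad
A^t=\begin{pmatrix}\cos t\theta&\rho^{-1}\sin t\theta\\-\rho\sin t\theta&\cos t\theta\end{pmatrix}.\tag{3}$$
Here $\theta(h)=2\arcsin(h/2)$ and $\rho(h)=\sqrt{1-h^2/4}$.

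Let $s_l(h)$ be the sum of the off-diagonal entries of $A^l$. By Cayley–Hamilton, $s_l(h)=\frac14h^3\,\mathsf U_{l-1}(1-h^2/2)$, where $\mathsf U_{l-1}$ is the Chebyshev polynomial of the second kind. Thus
$$s_l(h)=\frac{h^2\sin l\theta}{4\rho}\quad(h<2),\qquad |s_l(h)|\ge2\quad(h\ge2).\tag{4}$$
Since $A^l$ has determinant one and equal diagonal entries, $\|A^l\|_F^2=2+s_l^2$. A Gaussian integral then gives, at stationarity,
$$\mathbb E\,e^{-\Delta H/2}=\det\Big(\tfrac12\big(\mathrm{Id}+(A^l)^{\top}A^l\big)\Big)^{-1/2}=\big(1+s_l(h)^2/4\big)^{-1/2}.\tag{5}$$

Existing theory mostly concerns the performance of given parameters. Beskos et al. (2013) derived the $d^{1/4}$ scaling for product targets. Non-asymptotic bounds with this dependence on $d$ are due to Apers et al. (2024) for Gaussians, and to Chen, Gatmiry and Jiang (2023) for smooth isoperimetric targets whose Hessian is Lipschitz in Frobenius norm. Livingstone and Zanella (2022) quantified the damage caused by a badly scaled step size.

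The closest lower bounds are those of Lee, Shen and Tian (2021) and Bou-Rabee (2026), which exhibit targets on which HMC is slow. On our targets HMC is fast, and the difficulty lies in finding its parameters. Other lower bounds concern sampling itself (Chewi et al., 2023; Zhou and Suzuki, 2026), convergence diagnosis for general chains (Bhatnagar et al., 2011), or Bayesian optimization of arbitrary functions in a kernel space (Bull, 2011; Scarlett et al., 2017). We know of no earlier superpolynomial query lower bound for tuning HMC on log-concave targets.

Our construction borrows four ideas:

- Hiding one of many disjoint bumps is the usual method for query lower bounds, as in Bull (2011).
- Goujaud et al. (2023) prescribe orbits of the heavy-ball method using convex functions that are quadratic near each point of the orbit.
- Forcing an oscillator by a signal with a double zero at its frequency is the robust input shaping of Singer and Seering (1990).
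- Suitable splitting integrators conserve Gaussian energy exactly (Blanes et al., 2014; Tamborrino et al., 2024). We make the target supply such a correction to the unmodified leapfrog method.

## 3. Hard Targets for Adaptive Hamiltonian Monte Carlo

We allow the tuner much more information than it has in practice.

**Definition 2 (Tuner).** A tuner with budget $B$ is a randomized algorithm that performs at most $B$ adaptively chosen operations. An operation evaluates $U$ and all its derivatives at a point, draws an independent exact sample from $\pi$, or names a candidate $\gamma\in(0,\infty)\times\mathbb N$. All other computation is free.

A run of the algorithm of Wang et al. is a tuner whose budget is proportional to its total number of leapfrog steps. Its candidates are all the settings it tries.

**Theorem 3.** *Fix $\eta\in(0,1/2)$ and a nonempty open interval $I\subset(0,2)$. There are constants $c,C>0$, depending only on $\eta$ and $I$, with the following property. For $d\ge2$ and even $L_*$ with $C\log d\le L_*\le cd$, there are $N\ge e^{cL_*}$ smooth potentials $U_1,\dots,U_N$ on $\mathbb R^d$ and step sizes $\epsilon_1,\dots,\epsilon_N\in I$ such that:*

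*(a) Each $U_j$ is minimized at $0$ and satisfies $\|\nabla^2U_j-\mathrm{Id}\|\le\eta$ and $\|\nabla^3U_j\|\le C/\sqrt d$ everywhere, in operator norm. The targets $\pi_j\propto e^{-U_j}$ are all within total variation $e^{-cd}$ of one Gaussian.*

*(b) On $\pi_j$, the setting $\gamma_j=(\epsilon_j,L_*)$ satisfies*
$$\mathrm{cost}(\gamma_j)\le CL_*^2,\qquad f(\gamma_j)\ge c\,d\,L_*^{-3/2}.$$

*(c) Run any tuner with budget $B$, which may know the whole family, on $U_j$ for a uniformly random $j$. With probability at least $1-Be^{-cL_*}$, all its candidates $\gamma=(\epsilon,L)$ satisfy*
$$\mathrm{cost}(\gamma)\ge c\,d^{1/4},\qquad f(\gamma)\le C\,d^{7/8},$$
*and those with $\epsilon\ge\eta$ and $L\le L_*$ satisfy $f(\gamma)\le e^{-cL_*}$.*

For example, take $L_*\approx d^{1/100}$. A setting of cost $O(d^{1/50})$ exists, but finding one of cost $o(d^{1/4})$ takes $\exp(\Omega(d^{1/100}))$ operations. Taking $L_*$ to be a large multiple of $\log d$ defeats any given polynomial budget, while the optimal cost is $O(\log^2d)$.

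The construction splits the position into three blocks, $q=(x,w,y)$. The block $x$ is Gaussian, and its energy error enforces the $d^{1/4}$ cost. The discretization error moves $|w|$ predictably, so $|w|$ serves as a clock that triggers a push on $y$. Further pushes carry $y$ exponentially far, to a location that depends sensitively on $\epsilon$. At one such location we hide a small change of curvature, which cancels the energy error of every coordinate. The trajectory then returns and is accepted.

**Conventions.** Write $L_*=2n$. Throughout the construction and section 4, constants in $O(\cdot)$ depend only on $I$, while $c$ and $C$ may also depend on $\eta$. We take $\eta$ small in terms of $I$ and prove the Hessian bound with $O(\eta)$ in place of $\eta$, which suffices. The hypothesis on $L_*$ lets us assume that $n$ and $n/\log d$ are large, and $n/d$ is small, in terms of $I$ and $\eta$.

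### 3.1. The Gaussian part

Fix $\epsilon_\circ\in I$ such that $\theta_\circ=\theta(\epsilon_\circ)$ is an irrational multiple of $\pi$. Choose $\epsilon_0=\epsilon_\circ+O(1/n)$ with $\sin(2n\theta(\epsilon_0))=\eta$. For $\epsilon$ near $\epsilon_\circ$ and $\lambda\in[1,1+\eta]$ we have $\rho(\epsilon\sqrt\lambda)\ge\rho_{\min}>0$, where $\rho_{\min}$ depends only on $I$.

Let $w$ have dimension $m=\lfloor d/2\rfloor$, let $y$ have dimension $n$, and let $x$ have dimension $d-m-n\ge d/4$. Put
$$U_G(q)=\tfrac12q^\top\Lambda q,\qquad\Lambda=\mathrm{diag}(\lambda_i),\qquad\pi_G=\mathcal N(0,\Lambda^{-1}).$$
On $w$ and $y$ we set $\lambda_i=1$. On $x$ we take distinct points of the grid $\{1+\eta k/M:1\le k\le M\}$, with $M=\lceil Cd\rceil$, chosen so that
$$\sin\big(2n\,\theta(\epsilon_0\sqrt{\lambda_i})\big)\in[\eta,2\eta]\quad\text{for all }i.\tag{6}$$

There are enough such points. The phase in (6) has derivative between $cn$ and $Cn$ in $\lambda$. The admissible set therefore contains at least $cn$ disjoint intervals of length $c/n$. These contain at least $d$ grid points when $M/d$ is a large enough constant.

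### 3.2. A path that grows exponentially

Let $J=[\cos\theta_\circ-2\eta,\ \cos\theta_\circ-\eta]\subset(-1,1)$. For a polynomial $y$, let $|y|^2$ be the average of $y(u)^2$ over $u\in J$. Using an orthonormal basis, we identify the $y$ block with the polynomials of degree less than $n$.

Put $v(u)=2(u-\cos\theta(\epsilon_0))$, so that $\eta\le|v(u)|\le6\eta$ on $J$. Let $V$ be multiplication by $v$, followed by orthogonal projection onto the block. Then $V$ is symmetric and $\|V\|\le6\eta$. Let $T_k$ denote the Chebyshev polynomials of the first kind, with $T_{-k}=T_k$.

**Lemma 4.** *There is $\sigma\in(0,1)$, depending only on $J$ and $\eta$, such that $|v\,(T_i-sT_k)|\ge\sigma$ for all distinct $i,k\ge0$ and all real $s$.*

*Proof.* Since $|T_k|\le1$, the squared norm is at least $\eta^2G_{ik}$, where $G_{ik}=|T_i|^2|T_k|^2-\langle T_i,T_k\rangle^2$.

Let $\bar T_k$ be the average of $T_k$ over $J$. It tends to zero by the Riemann–Lebesgue lemma, and $|\bar T_k|<1$ for $k\ge1$. Hence $b=\sup_{k\ge1}|\bar T_k|<1$. Moreover $\langle T_i,T_k\rangle=(\bar T_{|i-k|}+\bar T_{i+k})/2$.

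Every sequence of pairs $i\ne k$ has a subsequence along which each index is constant or diverges. If both are constant, then $G_{ik}>0$ by linear independence. If just one diverges, say $k$, then $G_{ik}\to|T_i|^2/2>0$. If both diverge, then $\liminf G_{ik}\ge(1-b^2)/4$. Thus $\inf G_{ik}>0$. ∎

Set $\delta=\eta\sigma/1000$ and $a=a_\circ\sqrt d$, where the constant $a_\circ$ is chosen in section 3.3. With $\hat t=\min(t,2n-t)$, define
$$a_t=ae^{\delta\hat t},\qquad r_t=\frac{\sigma a_t}{10},\qquad
g_t=\begin{cases}a_tT_{n-t}&3\le t\le2n-3,\\0&\text{otherwise.}\end{cases}$$
Let $(Dg)_t=g_{t+1}-(2-\epsilon_0^2)g_t+g_{t-1}$. The nominal path and its forces are
$$z=Dg,\qquad\varphi=Dz.$$
All three sequences are symmetric about $t=n$, and $z_0=z_1=\varphi_0=0$.

By the Chebyshev recurrence, $D$ acts on the sequence $(T_{n-t})_t$ as multiplication by $v$. Replacing the neighbouring amplitudes by $a_t$ gives
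$$|z_t-a_tvT_{n-t}|\le4\delta a_t,\qquad|\varphi_t-a_tv^2T_{n-t}|\le48\delta a_t\qquad(5\le t\le n).$$
Each $z_t$ has degree at most $n-3$, so $Vz_t=vz_t$. Put $\mathcal T=\{0\}\cup\{5,\dots,n\}$. Lemma 4 and the choice of $\delta$ yield, for $s,t\in\mathcal T$,
$$|z_t-z_s|\ge5r_t\quad(s<t),\qquad|\varphi_t-Vz_t|\le\eta r_t.\tag{7}$$
We also have $|z_n|\le7\eta a_n$ and $|g_n|=a_n$. For $t\le4$ we have $|z_t|\le5a$ and $|\varphi_t|\le20a$.

### 3.3. The base potential

Fix a smooth radial cutoff $\chi$ that equals one on the unit ball and vanishes outside the ball of radius two. Its first three derivatives are bounded in operator norm, uniformly in the dimension. Taylor's theorem and the product rule give the following.

*Patching rule.* Suppose that $\Psi(o)=0$, $|\nabla\Psi(o)|=O(\eta r)$ and $\|\nabla^2\Psi\|=O(\eta)$. Then $\chi((\cdot-o)/r)\Psi$ has size $O(\eta r^2)$, Hessian $O(\eta)$, and third derivative $O(\eta/r+\sup\|\nabla^3\Psi\|)$.

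Start from $F_0(y)=\frac12\langle y,Vy\rangle$ and set
$$F_1(y)=F_0(y)+\sum_{t\in\mathcal T}\chi\Big(\frac{y-z_t}{r_t}\Big)\Big[F_0(z_t)+\langle\varphi_t,y-z_t\rangle-F_0(y)\Big].$$
By (7), the patches have disjoint supports and obey the rule. For $t\in\mathcal T$ we have $\nabla F_1=\varphi_t$ on $\{|y-z_t|\le r_t\}$. Also $F_1=0$ on $\{|y|\le r_0\}$.

The clock supplies the remaining forces $\varphi_1,\dots,\varphi_4$. Put $r_*=20a/\eta$. Fix $K\ge5$ with $\sigma e^{\delta K}\ge200/\eta$, so that $r_K\ge r_*$. We may assume $n>K$. The radii
$$R_t=\sqrt m\,\big(\cos^2t\theta_\circ+\rho(\epsilon_\circ)^{-2}\sin^2t\theta_\circ\big)^{1/2},\qquad0\le t\le K,$$
are at least $R_0=\sqrt m$, and they are distinct because $\theta_\circ/\pi$ is irrational. Since $K$ does not depend on $a_\circ$, we can choose $a_\circ$ so small that these radii are at least $5r_*$ apart and $r_*\le\sqrt m/4$. Define
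$$F(y,r)=F_1(y)+\sum_{t=1}^4\chi\Big(\frac{(y,\,r-R_t)}{r_*}\Big)\Big[\langle\varphi_t,y\rangle-F_1(y)\Big],$$
$$U_0(q)=U_G(q)-\epsilon_0^{-2}F(y,|w|).$$
These four patches also have disjoint supports and obey the rule.

For $0\le t\le n$, define the *station*
$$S_t=\Big\{q:\ |y-z_t|\le r_t,\ \text{ and }\ \big||w|-R_t\big|\le r_*/2\ \text{ if }t\le K\Big\}.$$
For $1\le t\le4$ we have $|y|\le6a\le r_*/2$ on $S_t$, so the $t$-th clock cutoff equals one there. On every other station all four clock cutoffs vanish. For $t\le K$ this follows from the spacing of the radii, and for $t>K$ from $|y|\ge4r_t\ge4r_*$. Consequently
$$\nabla U_0(q)=\Lambda q-\epsilon_0^{-2}(0,0,\varphi_t)\ \text{ on }S_t,\qquad U_0=U_G\ \text{ on }S_0.\tag{8}$$
The same bounds and (7) show that $S_n$ is disjoint from the other stations.

### 3.4. The hidden perturbations

Let
$$N=\lfloor e^{\delta n/6}\rfloor,\qquad\tau_j=je^{-5\delta n/6},\qquad\epsilon_j^2=\epsilon_0^2+\tau_j\qquad(1\le j\le N).$$
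Then $\tau_j\le e^{-2\delta n/3}$ and $\epsilon_j\in I$. Define the response to our forces at step size $\epsilon_j$ by $y^j_0=y^j_1=0$ and
$$\big((D+\tau_j)y^j\big)_t=(\epsilon_j/\epsilon_0)^2\varphi_t,\qquad1\le t\le n.\tag{9}$$
Since $(D+\tau)(D-\tau)g=\varphi-\tau^2g$, the solution is
$$y^j=(1+\tau_j/\epsilon_0^2)\,(z-\tau_jg+\tau_j^2\tilde g),\qquad
\tilde g_t=\sum_{s<t}\frac{\sin((t-s)\theta(\epsilon_j))}{\sin\theta(\epsilon_j)}\,g_s.$$
Here $(D+\tau_j)\tilde g=g$, and summing a geometric series gives $|\tilde g_t|\le Ca_t$ for $t\le n+1$. The symmetry of $z$ and $g$, together with $\tau_j^2a_n\le ae^{-\delta n/3}$, now gives
$$|y^j_t-z_t|\le C\tau_ja_t\le r_t/2\qquad(t\le n),\tag{10}$$
$$|y^j_{n+1}-y^j_{n-1}|\le Cae^{-\delta n/3},\tag{11}$$
$$\big|y^j_n-z_n-\tau_j(z_n/\epsilon_0^2-g_n)\big|\le Cae^{-\delta n/3}.\tag{12}$$
We have $|z_n/\epsilon_0^2-g_n|\ge a_n/2$. So by (12), the points $o_j=(0,0,y^j_n)$ are at least $ae^{\delta n/6}/4$ apart. In words, all $N$ paths almost stop at time $n$, but at very different places.

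Put $W=2\sqrt d/\rho_{\min}$, and let $\mathcal B_j$ be the closed ball of radius $2W$ about $o_j$. For large $n$ these balls are disjoint. By (10), they lie in $S_n$.

It remains to choose the change of curvature. For coordinate $i$, use (3) with $h=\epsilon_j\sqrt{\lambda_i}$. Since $n\tau_j$ is small, (6) gives $\sin2n\theta\in[\eta/2,3\eta]$. Multiplying out,
$$A^n\begin{pmatrix}1&0\\-k&1\end{pmatrix}A^n=
\begin{pmatrix}\alpha&\rho^{-1}\sin2n\theta-k\rho^{-2}\sin^2n\theta\\-\rho\sin2n\theta-k\cos^2n\theta&\alpha\end{pmatrix},\tag{13}$$
where $\alpha=\cos2n\theta-\frac k{2\rho}\sin2n\theta$. The off-diagonal entries are opposite when $k$ equals
$$k_{ji}=\frac{(\rho^{-1}-\rho)\sin2n\theta}{\cos^2n\theta+\rho^{-2}\sin^2n\theta}\in[0,\,3\eta/\rho_{\min}].$$
The matrix (13) has determinant one, so it is then a rotation. Its lower left entry is at most $-\rho_{\min}\eta/2$, and hence $|\alpha|\le1-c$.

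Finally, put $E_j=\mathrm{diag}_i(k_{ji}\sqrt{\lambda_i}/\epsilon_j)$ and define
$$U_j(q)=U_0(q)+\chi\Big(\frac{q-o_j}W\Big)\Big[\tfrac12(q-o_j)^\top E_j(q-o_j)+\epsilon_j^{-2}\langle y^j_{n+1}-y^j_{n-1},\,y-y^j_n\rangle\Big].$$
This patch obeys the rule, by (11) and $\|E_j\|=O(\eta)$. Outside $\mathcal B_j$ we have $U_j=U_0$.

## 4. Analysis of Efficiency

We first check that the targets are nearly Gaussian. We then show that $\gamma_j$ is efficient for $U_j$, that no setting is efficient for $U_0$, and that a tuner cannot tell the two potentials apart.

**Proposition 5.** *Part (a) of Theorem 3 holds for $U_0,U_1,\dots,U_N$, with the Gaussian $\pi_G$.*

*Proof.* There are three layers of patches, with disjoint supports within each layer and all radii at least $c\sqrt d$. So $F$ and the last patch have Hessian $O(\eta)$ and third derivative at most $C/\sqrt d$.

Substituting $r=|w|$ preserves smoothness and these bounds. Indeed, $F$ depends on $r$ only where $r\ge\sqrt m/2$. There $|\partial_rF|=O(\eta r_*)=O(\eta\sqrt d)$, while the second and third derivatives of $|w|$ are $O(d^{-1/2})$ and $O(d^{-1})$. Near the origin $U_j=U_G$, so the origin is the minimizer.

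Let $Z^2=|y|^2+(|w|-\sqrt m)^2$. The function $F$ vanishes with its gradient at $(0,\sqrt m)$. The last patch has size $O(\eta W^2)$ and is supported where $|y|\ge W$. Hence $|U_j-U_G|\le O(\eta)Z^2\le Z^2/8$. By (8), the difference is zero when $Z\le r_0$.

Gaussian concentration gives $\mathbb E_{\pi_G}e^{Z^2/4}\le C2^{n/2}$. Therefore
$$\mathbb E_{\pi_G}\big|e^{U_G-U_j}-1\big|\le\mathbb E_{\pi_G}\big[e^{Z^2/8}\mathbf 1_{Z>r_0}\big]\le C2^{n/2}e^{-r_0^2/8}\le e^{-cd},$$
because $r_0^2/d$ is a positive constant and $n/d$ is small. Normalizing proves the total variation bound. ∎

To bound mixing times we compare with Gaussian transitions. Call $(q,q')$ a *Gaussian pair with correlation at most $\bar\alpha$* if the pairs $(q_i,q_i')$ are independent centred Gaussian vectors with correlations in $[-\bar\alpha,\bar\alpha]$. Norms of functions below are in $L^2(\pi)$.

**Lemma 6.** *Suppose that a stationary transition of a $\pi$-invariant kernel $Q$ is within total variation $\kappa\le1$ of such a pair. If $|\psi|\le1$ and $\pi\psi=0$, then $\|Q\psi\|\le\sqrt{\bar\alpha}\,\|\psi\|+\sqrt{7\kappa}$.*

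*Proof.* Expansion in Hermite polynomials shows that any function of $q$ and any function of $q'$ have correlation at most $\bar\alpha$. Both marginals are within $\kappa$ of $\pi$. So $Q\psi(q)$ and $\psi(q')$ have means of size at most $2\kappa$, and second moments at most $\|\psi\|^2+\kappa$. It follows that
$$\|Q\psi\|^2\le\mathbb E[Q\psi(q)\,\psi(q')]+2\kappa\le\bar\alpha(\|\psi\|^2+\kappa)+4\kappa^2+2\kappa.\qquad∎$$

**Proposition 7.** *Part (b) of Theorem 3 holds.*

*Proof.* Draw $(q,p)$ from $\pi_G\otimes\mathcal N(0,\mathrm{Id})$. Let $\xi_0,\dots,\xi_{2n}$ be the positions of the linear leapfrog scheme from $(q,p)$ with step size $\epsilon_j$, using the gradient $\Lambda\xi_t$ at times $t\ne n$ and $(\Lambda+E_j)\xi_n$ at time $n$.

In each coordinate, the full map of this scheme is the rotation (13). It therefore conserves $U_G+|p|^2/2$ exactly, and $(q,\xi_{2n})$ is a Gaussian pair with correlation at most $1-c$.

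The final state has the same law as the initial state. Apply (3) forwards from time $0$ and backwards from time $2n$. This shows that the coordinates of $\xi_t$ are independent centred Gaussians with variances
$$\lambda_i^{-1}\big(\cos^2\hat t\theta+\rho^{-2}\sin^2\hat t\theta\big)\le\rho_{\min}^{-2}.$$
In the $w$ block, for $\hat t\le K$, this variance is within $C/n$ of $R_{\hat t}^2/m$. Recall that $n$ is large and $n/d$ is small. By Gaussian concentration and a union bound, the following hold together with probability at least $1-e^{-cd}$:
$$|\xi_t^y|\le r_0/2\ \text{ for all }t,\qquad\big||\xi_t^w|-R_{\hat t}\big|\le r_*/2\ \text{ for }\hat t\le K,\qquad|\xi_n|\le W.$$

We claim that on this event the leapfrog trajectory for $U_j$ is exactly
$$q_t=\xi_t+(0,0,y^j_{\hat t}),\qquad0\le t\le2n.$$
By (10), these points satisfy $q_t\in S_{\hat t}$. In particular only $q_n$ lies in $\mathcal B_j$, and $|q_n-o_j|\le W$. The first step is correct because $q_0\in S_0$ and $y^j_0=y^j_1=0$. For $t\ne n$, equation (1) follows from (8) and (9).

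At $t=n$, the quadratic part of the hidden patch adds $E_j\xi_n$ to the gradient, as in the linear scheme. Its linear part subtracts $y^j_{n+1}-y^j_{n-1}$ from the next position. This replaces $y^j_{n+1}$ by $y^j_{n-1}$, which proves the claim.

The last two positions and the last gradient agree with those of the linear scheme, so the final momentum does too. Both endpoints lie in $S_0$. Thus $\Delta H=0$ and the proposal $\xi_{2n}$ is accepted. By Proposition 5, a stationary transition of $Q_{\epsilon_j,L_*}$ on $\pi_j$ is within total variation $e^{-cd}$ of $(q,\xi_{2n})$.

The coordinates of $\xi_{2n}-q$ are independent Gaussians with variance at least $c$. The squared jump therefore exceeds $cd$ with probability at least $1/2$. Since $P_{\gamma_j}$ uses this length with probability $1/L_*$, we obtain $f(\gamma_j)\ge cdL_*^{-3/2}$.

The kernels for the other lengths are contractions of $L^2(\pi_j)$. For centred $\psi$ with $|\psi|\le1$, Lemma 6 gives
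$$\|P_{\gamma_j}\psi\|\le(1-c/L_*)\|\psi\|+e^{-cd}/L_*.$$
Iterating, $\|P^t_{\gamma_j}\psi\|\le(1-c/L_*)^t+Ce^{-cd}$. For $\mu\le2\pi_j$ take $\psi=d\mu/d\pi_j-1$. By reversibility, $\mu P_{\gamma_j}^t$ has density $1+P_{\gamma_j}^t\psi$. Hence $t_{\rm mix}\le CL_*$. ∎

For the base potential we do not need to follow the nonlinear dynamics, because the block $x$ alone forces rejection.

**Proposition 8.** *For $U_0$, every $\epsilon>0$ and every $l\le d/64$, we have $\mathrm{ESJD}_l(\epsilon)\le Cld^{3/4}$. If also $\epsilon\ge\eta$, then $\mathrm{ESJD}_l(\epsilon)\le e^{-cd}$.*

*Proof.* Under $U_0$, the blocks $x$ and $(w,y)$ are independent and evolve separately. The energy error $\Delta H'$ of the second block satisfies $\mathbb Ee^{-\Delta H'}=1$ by volume preservation, so $\mathbb Ee^{-\Delta H'/2}\le1$. By (5), the acceptance probability is at most
$$\mathbb Ee^{-\Delta H/2}\le\prod_{i\text{ in block }x}\big(1+s_l(h_i)^2/4\big)^{-1/2},\qquad h_i=\epsilon\sqrt{\lambda_i}.\tag{14}$$

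Put $\omega=\min(1,l\epsilon)$ and let $b\le1/3$ be a small constant. Call $i$ *resonant* if $h_i<2$ and $|\sin l\theta(h_i)|<b\omega$. If $l\epsilon\le1$, then $l\epsilon\le l\theta(h_i)\le2$, and no index is resonant.

Suppose that $l\epsilon>1$. Resonance requires $\epsilon<2$. On the interval of $\lambda\in[1,1+\eta]$ where $\epsilon\sqrt\lambda<2$, the phase $l\theta(\epsilon\sqrt\lambda)$ lies in $(0,2l\epsilon]$ and has derivative at least $l\epsilon/3$. A resonant phase is within $2b$ of a multiple of $\pi$. The resonant $\lambda_i$ therefore lie in at most $2l\epsilon$ intervals, each of length at most $12b/(l\epsilon)$. As they are distinct grid points, their number is at most
$$24bM/\eta+4l\le d/8,$$
provided $b$ is small enough.

In both cases at least $d/8$ indices of the block $x$ are not resonant. By (4) and (14), the acceptance probability is at most $\exp(-cd\min(1,\epsilon)^4\omega^2)$.

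We also have $\mathbb E|q^+-q|^4\le Cd^2\omega^4$. For $l\epsilon>1$ this is (2). For $l\epsilon\le1$, the Lipschitz bound on the updates gives $|q_l-q|\le Cl\epsilon|(q,p)|$. By Cauchy–Schwarz,
$$\mathrm{ESJD}_l(\epsilon)\le Cd\,\omega^2\exp\big(-cd\min(1,\epsilon)^4\omega^2\big).$$
For $\epsilon\ge\eta$ this proves both claims. For $\epsilon<\eta$, use $\omega\le l\epsilon$ to get
$$\omega^2e^{-cd\epsilon^4\omega^2}\le l\epsilon\,\min\Big(1,\frac C{\epsilon^2\sqrt d}\Big)\le Cld^{-1/4}.\qquad∎$$

**Proposition 9.** *Part (c) of Theorem 3 holds.*

*Proof.* On $\mathcal B_j$ we have $|q|\ge r_n$. By Markov's inequality, both $\pi_0$ and $\pi_j$ give this ball mass at most $2d/r_n^2\le Ce^{-2\delta n}\le1/N$. Their conditional laws outside it agree, so $\|\pi_j-\pi_0\|_{\rm TV}\le1/N$.

Consider a setting $(\epsilon,L)$ with $L\le d/64$, and its $L$-step leapfrog trajectory for $U_0$ started from stationarity. Say that the setting *exposes* $j$ if some position of this trajectory lies in $\mathcal B_j$ with probability greater than $N^{-1/2}$. The balls are disjoint, so a setting exposes at most $(L+1)\sqrt N\le d\sqrt N$ indices.

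Run the tuner on $U_0$, and draw $j$ independently. The probability that the tuner queries a point of $\mathcal B_j$ is at most $B/N$. The probability that a candidate exposes $j$ is at most $Bd/\sqrt N$. Couple this run with the run on $U_j$, using the same internal randomness and optimally coupled samples. Except with probability
$$2B/N+Bd/\sqrt N\le Be^{-cL_*},$$
the two runs agree and no candidate exposes $j$.

Let $\gamma=(\epsilon,L)$ be a setting with $L\le d/64$ that does not expose $j$. For each $l\le L$, the stationary transitions of $Q_{\epsilon,l}$ for $U_0$ and $U_j$ can be coupled to agree except with probability $2N^{-1/2}$. By (2) and Cauchy–Schwarz, their expected squared jumps differ by at most $CdN^{-1/4}\le e^{-cL_*}$. Proposition 8 now proves the last assertion of (c). With (2), it also shows that on $\pi_j$
$$\mathrm{ESJD}(\gamma)\le C\min(Ld^{3/4},\,d).\tag{15}$$
For $L>d/64$, (15) follows from (2) alone. Bounding the minimum by the geometric mean gives $f(\gamma)\le Cd^{7/8}$.

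It remains to bound the cost. Some coordinate of $x$ satisfies $\mathbb E(x_i^+-x_i)^2\le4\,\mathrm{ESJD}(\gamma)/d$. Let $\psi$ be $10x_i$ truncated to $[-1,1]$. Since $U_j$ is even in $x_i$, this function is centred, and $\|\psi\|^2\ge1/2$ by Proposition 5.

Take $\mu=(1+\psi)\pi_j\le2\pi_j$. The spectral theorem and the inequality $1-s^t\le t(1-s)$ on $[-1,1]$ give
$$\mu P_\gamma^t\psi=\langle\psi,P_\gamma^t\psi\rangle\ge\tfrac12-\tfrac t2\,\mathbb E\big(\psi(q^+)-\psi(q)\big)^2\ge\tfrac12-\frac{200\,t\,\mathrm{ESJD}(\gamma)}d.$$
At the mixing time, if it is finite, the left side is at most $1/5$. Hence $t_{\rm mix}\ge cd/\mathrm{ESJD}(\gamma)$, and (15) yields $\mathrm{cost}(\gamma)\ge cd^{1/4}$. ∎

This completes the proof of Theorem 3.

## 5. Matching Upper Bounds

### 5.1. The cost of not tuning

The exponents $1/4$ and $7/8$ in Theorem 3(c) are attained by a setting that is chosen without any queries.

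**Proposition 10.** *For a small enough constant $\nu>0$, the setting $\epsilon=\nu d^{-1/4}$, $L=\lfloor1/\epsilon\rfloor$ has cost at most $Cd^{1/4}$ and objective at least $cd^{7/8}$ on every $\pi_j$.*

*Proof.* Consider a stationary leapfrog trajectory for $U_G$. By (3), its $w$ and $y$ coordinates have variances $1+O(\epsilon^2)$. It therefore stays in $S_0$ for $L$ steps with probability at least $1-e^{-cd}$, and in that case it is also a trajectory for $U_j$. By (4) and (5), its rejection probability under $U_G$ at any length is
$$\mathbb E(1-e^{-\Delta H})_+\le2\,\mathbb E|1-e^{-\Delta H/2}|\le2\sqrt{2-2\,\mathbb Ee^{-\Delta H/2}}\le C\epsilon^2\sqrt d=C\nu^2.$$

For $L/2\le l\le L$, all phases $l\theta(\epsilon\sqrt{\lambda_i})$ lie in $[1/4,2]$. A stationary transition of $Q_{\epsilon,l}$ on $\pi_j$ is therefore within $\kappa=C\nu^2+e^{-cd}$ of a Gaussian pair with correlation at most $\cos(1/4)$. As in Proposition 7, this gives $\mathrm{ESJD}\ge cd$. Lemma 6 gives $\|P_\gamma^t\psi\|\le(1-c)^t+C\sqrt\kappa$, with constants independent of $\nu$. For small $\nu$, the mixing time is bounded by a constant. ∎

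The exponent $1/4$ is also the natural limit beyond our family. The derivative bounds in Theorem 3(a) imply strong convexity and a Hessian that is $C$-Lipschitz in Frobenius norm. For all such targets, Corollary 1 of Chen, Gatmiry and Jiang (2023) gives parameters, depending only on $d$ and these bounds, with which lazy fixed-length HMC mixes from a warm start in $d^{1/4}\,\mathrm{polylog}(d)$ gradient evaluations.

### 5.2. The cost of grid search

We now return to the optimization problem of Wang et al. Fix $0<b_l<b_u\le2$ and let $\Gamma=[b_l,b_u]\times\{1,\dots,L_*\}$.

**Proposition 11.** *Suppose that $\frac12\mathrm{Id}\preceq\nabla^2U\preceq2\,\mathrm{Id}$, and let $\kappa\in(0,1)$. A tuner with budget $C(dL_*e^{b_uL_*}/\kappa)^C$ finds $\gamma\in\Gamma$ with $f(\gamma)\ge\max_\Gamma f-\kappa$, with probability at least $0.9$. Here $C$ is an absolute constant.*

*Proof.* Write $\zeta=(q,p)$ and $G=e^{3b_uL_*}$, and let $\Phi_\epsilon$ be the leapfrog map. Changing $\epsilon$ to $\epsilon'$ moves the output of one update by at most $|\epsilon-\epsilon'|$ times the norm of its input. Telescoping over the $3l$ updates gives, for $l\le L_*$,
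$$|\Phi_\epsilon^l\zeta|\le G|\zeta|,\qquad|\Phi_\epsilon^l\zeta-\Phi_{\epsilon'}^l\zeta|\le3lG\,|\epsilon-\epsilon'|\,|\zeta|.$$
On the ball of radius $G|\zeta|$, the function $\zeta'\mapsto|q'-q|^2\min(1,e^{H(\zeta)-H(\zeta')})$ has Lipschitz constant at most $4G|\zeta|+8G^3|\zeta|^3$. Taking expectations, $f$ is $CL_*G^4d^2$-Lipschitz in $\epsilon$.

A grid of $n_0\le CL_*^2G^4d^2/\kappa$ settings therefore contains one whose objective is within $\kappa/2$ of the maximum. Estimate $f$ at each grid point from $Cd^2n_0/\kappa^2$ independent stationary transitions. By (2) and Chebyshev's inequality, all estimates are accurate to $\kappa/4$ with probability at least $0.9$. Return the setting with the largest estimate. ∎

**Corollary 12.** *Fix $\eta\in(0,1/2)$, and let $L_*$ be even with $C\log d\le L_*\le cd$. Consider maximizing $f$ over $\Gamma$ to accuracy $1/d$, with probability at least $0.9$, for every smooth $U$ with $\|\nabla^2U-\mathrm{Id}\|\le\eta$. The least sufficient budget is $e^{\Theta(L_*)}$. All constants depend only on $\eta,b_l,b_u$.*

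*Proof.* Proposition 11 gives the upper bound. For the lower bound, apply Theorem 3 with $I=(b_l,b_u)$ and with $\min(\eta,b_l)$ in place of $\eta$. By (b), $\max_\Gamma f\ge cd^{-1/2}>2/d$. A successful candidate thus has $f>1/d>e^{-cL_*}$. By (c), this requires $Be^{-cL_*}\ge0.9$. ∎

## 6. Discussion and Conclusion

Wang et al. illustrate the sensitivity of HMC with three nearby settings on a bivariate Gaussian. Our targets show how severe this sensitivity can become. Applying Theorem 3(c) to a single uniformly random candidate shows that, on average over the family, the objective is exponentially small on all but an exponentially small fraction of the box. No surrogate model, acquisition function or adaptation schedule can locate that fraction quickly.

The result is a worst-case statement, and we have not optimized its constants. It assumes exact arithmetic, a warm start and the identity mass matrix. It does not cover Riemann manifold HMC, or samplers that choose the trajectory length from the current state. The efficient trajectories also pass through states of very high energy before they return, so an implementation that aborts on a large intermediate energy error would discard them. Whether tuning is tractable under such a rule is a natural next question.

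The ergodicity result of Wang et al. therefore cannot be strengthened to a polynomial-time guarantee of near-optimal tuning, even for very smooth targets with condition number close to one. Such a guarantee needs a further restriction on the targets or on the settings being compared. For the jumping distance objective, Proposition 11 supplies one: a polynomial budget suffices on well-conditioned targets when the longest integration time $b_uL_*$ is $O(\log d)$.
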